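# SCALING BACK THE TRUNCATED CONJUGATE GRADIENT STEP IN STRICTLY CONVEX TRUST REGION SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** To satisfy simple bounds, the trust region method of Qi, Qi, and Sun multiplies a truncated conjugate gradient (CG) step by a factor $\tau\le1$. We compare the shortened step with the best step in the correspondingly smaller trust region. For strictly convex quadratic models and in exact arithmetic, it attains at least the fraction $\min\{1,2\tau\}(1-\tau/2)$ of the optimal decrease, and this is sharp. In particular, running CG to twice the radius and halving the result raises Yuan's guarantee from $1/2$ to $3/4$. No choice of a multiple of a single point of the CG path guarantees more. The results follow from a mean value inequality between the CG path and the optimal decrease. This inequality also determines the best guarantee, $0.8055\ldots$, of a nonnegative combination of truncated CG steps with prescribed radii and weights. We further show that once CG has reached $\theta\ge1$ times the radius, the Krylov subspace contains a feasible step attaining the sharp fraction $1-1/(2\theta)$. All constants are independent of the dimension and the condition number.

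**Key words.** trust region subproblem, truncated conjugate gradient method, Lanczos method, simple bounds, worst-case model decrease

**AMS subject classifications.** 65K05, 65F10, 90C20

## 1. Introduction.

Given a symmetric positive definite matrix $B$, a vector $b\ne0$, and a radius $\Delta>0$, we study the subproblem

$$\min\ m(s):=b^Ts+\tfrac12s^TBs\qquad\text{s.t.}\quad\|s\|\le\Delta. \tag{1}$$

Its optimal value is denoted by $-D(\Delta)$. The truncated conjugate gradient (CG) method of Toint [13] and Steihaug [12] follows the polygonal path through the CG iterates, starting at the origin. It stops when the path ends or meets the boundary of the trust region. We write $s(\Delta)$ for its output. Yuan [14] proved that

$$-m(s(\Delta))\ge\tfrac12D(\Delta). \tag{2}$$

This improved the constant $1/3$, which he attributes to Tseng. For the semidefinite case, see [2].

Qi, Qi, and Sun [10] use (2) in a method for Karush–Kuhn–Tucker systems. Their subproblem also contains simple bounds, so their Algorithm 4.1 returns $\tau s(\Delta)$, where $\tau\le1$ is the largest factor that preserves feasibility. In their estimate of the decrease [10, Prop. 4.3], this factor enters only as a loss. But $\tau s(\Delta)$ is also a step for the smaller trust region of radius $\tau\Delta$. How does it compare with the best step in that region? In particular, is it any worse than $s(\tau\Delta)$?

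It can be much better. Let $B=\operatorname{diag}(\varepsilon^{-2},\varepsilon)$ and $b=-(\varepsilon,1)$. As $\varepsilon\to0$, we have $D(1)\to1$ and $s(r)=(\varepsilon+o(\varepsilon),\,r+o(1))$ for $r=1,2$. The decrease at $s(1)$ tends to $1/2$, whereas the decrease at $\frac12s(2)$ tends to $7/8$.

In this paper we prove that, for every problem (1) and every $\tau\in(0,1]$,

$$-m(\tau s(\Delta))\ge\kappa(\tau)D(\tau\Delta),\qquad\kappa(\tau):=\min\{1,2\tau\}\Big(1-\frac\tau2\Big), \tag{3}$$

and that $\kappa(\tau)$ is sharp. Yuan's theorem is the case $\tau=1$. The constant exceeds $1/2$ whenever $1-1/\sqrt2<\tau<1$, and its maximum is $\kappa(1/2)=3/4$.

We then ask how much more can be gained from the part of the CG path outside the trust region. For nonnegative combinations with prescribed radii and weights, we find the optimal rule for every allowed overshoot. If the combination may depend on the problem, an overshoot factor $\theta$ gives the sharp fraction $1-1/(2\theta)$, and $k$ suitable points of the path give $\cos^2(\pi/(4k+2))$.

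Several of the operations involved are classical. The double dogleg method [3] uses a shortened Newton step, and Nocedal and Yuan [9] backtrack along a rejected trust region step. The generalized Lanczos method of Gould, Lucidi, Roma, and Toint [6] continues past the boundary and solves (1) on Krylov subspaces. Its convergence estimates [1, 15] involve the iteration count and the spectrum of $B$, whereas ours involve only the distance reached by CG. Relations between CG and Tikhonov regularization are studied algebraically in [5] and statistically in [8]. The recent paper [16] compares projected gradient steps with the optimal step of the same radius, and quotes (2) as the guarantee for CG. To our knowledge, no spectrum-independent fraction larger than $1/2$ has been published for scaled or averaged truncated CG steps.

Section 2 describes the CG path and a family of extremal problems. The mean value inequality is proved in section 3 and applied to the scaled step in section 4. Prescribed and problem-dependent combinations are treated in sections 5 and 6. Section 7 returns to simple bounds, and section 8 concludes.

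## 2. Mathematical background.

**2.1. Notation.** Arithmetic is exact, and norms are Euclidean unless stated otherwise. If CG is preconditioned by $C=P^TP$ and the trust region is measured in the norm $\|Ps\|$, the change of variables $s\mapsto Ps$ reduces everything to this case, as in [10, Prop. 4.2]. We put $t_+:=\max\{t,0\}$ and

$$f(\gamma):=\gamma-\frac{\gamma^2}2,\qquad\omega(L):=\frac12\int_0^L\min\{1,r^{-2}\}\,dr=\begin{cases}L/2,&L\le1,\\1-1/(2L),&L\ge1.\end{cases}$$

The CG iterates are $s^0=0,s^1,\dots,s^n$, with gradients $g^j:=b+Bs^j$. Here $n$ is the first index with $g^n=0$. Let $\mathcal K_j:=\operatorname{span}\{b,Bb,\dots,B^{j-1}b\}$.

We use the following standard facts [7]. The iterate $s^j$ minimizes $m$ on $\mathcal K_j$, so that $g^j\perp\mathcal K_j$, and $m(s^j)$ is strictly decreasing. The vectors $s^1,\dots,s^j$ form a basis of $\mathcal K_j$, and $g^0,\dots,g^{j-1}$ form an orthogonal basis. Finally, $B\mathcal K_n=\mathcal K_n$.

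**2.2. Properties of the CG path.** Define the *nodes* $t_j:=-b^Ts^j$. For $j\le i$,

$$(s^j)^TBs^i=(s^j)^T(g^i-b)=t_j. \tag{4}$$

Hence $t_j=-2m(s^j)$ and $0=t_0<\dots<t_n$. Let $\ell_j:=t_{j+1}-t_j$ and $h:=\max_j\ell_j$. By (4), the increments $s^{j+1}-s^j$ are $B$-orthogonal with squared $B$-norms $\ell_j$. Therefore, for all real $\gamma_j$,

$$-m\Big(\sum_{j<n}\gamma_j(s^{j+1}-s^j)\Big)=\sum_{j<n}\ell_jf(\gamma_j). \tag{5}$$

The *CG path* is the piecewise linear function $p$ on $[0,t_n]$ with $p(t_j)=s^j$. It satisfies $-b^Tp(t)=t$, and by (5), $m$ decreases strictly along it. We set

$$T(r):=-b^Ts(r),\qquad\text{so that}\quad s(r)=p(T(r)).$$

LEMMA 2.1. *For $t,t'\in[0,t_n]$,*

$$p(t)=-\sum_{j<n}(t-t_j)_+\frac{g^j}{\|g^j\|^2}, \tag{6}$$

$$\min\{t,t'\}-h\le p(t)^TBp(t')\le\min\{t,t'\}, \tag{7}$$

*with equality on the right of* (7) *if $t$ is a node. The function $T$ is concave, nondecreasing, Lipschitz continuous, and eventually constant, with $T(0)=0$. Moreover, $\|p(t)\|\le r$ if and only if $t\le T(r)$.*

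*Proof.* By (4), $-(g^j)^Ts^i=t_i-\min\{t_i,t_j\}=(t_i-t_j)_+$. This proves (6) at the nodes, and both sides are affine between consecutive nodes.

Let $\gamma_j(t)\in[0,1]$ be the proportion of $[t_j,t_{j+1}]$ contained in $[0,t]$. Then $p(t)=\sum_j\gamma_j(t)(s^{j+1}-s^j)$, and

$$p(t)^TBp(t')=\sum_j\ell_j\gamma_j(t)\gamma_j(t'),\qquad\min\{t,t'\}=\sum_j\ell_j\min\{\gamma_j(t),\gamma_j(t')\}.$$

The $j$th terms differ only if both $t$ and $t'$ lie in $(t_j,t_{j+1})$. This gives (7) and the case of equality.

By (6), $\|p(t)\|$ is the Euclidean norm of a vector of nonnegative, nondecreasing, convex functions, the first of which is $t/\|b\|$. It is therefore convex, with slope at least $1/\|b\|$. The function $T$ is its inverse on $[0,\|s^n\|]$ and equals $t_n$ afterwards. □

For $u,v\in\mathcal K_n$, write $u\preceq v$ if $-(g^j)^Tu\le-(g^j)^Tv$ for all $j<n$. By orthogonality,

$$0\preceq u\preceq v\quad\Longrightarrow\quad\|u\|\le\|v\|.$$

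Formula (6) says that the CG path is nonnegative and convex in this order. Thus, if a function $X$ with values in $[0,t_n]$ has mean $X_I$ on an interval $I$, Jensen's inequality gives

$$0\preceq|I|\,p(X_I)\preceq\int_Ip(X(\xi))\,d\xi. \tag{8}$$

For a nonincreasing $Y:[0,1]\to[0,t_n]$, let $d_Y:=\int_0^1p(Y(\xi))\,d\xi$. Since

$$\int_0^1\!\!\int_0^1\min\{Y(\xi),Y(\xi')\}\,d\xi\,d\xi'=2\int_0^1\xi Y(\xi)\,d\xi,$$

we obtain from (7)

$$-m(d_Y)\ge\int_0^1(1-\xi)Y(\xi)\,d\xi. \tag{9}$$

Equality holds if all values of $Y$ are nodes. The next lemma shows that the exact solution has this form; see [5] for related expansions of Tikhonov solutions.

LEMMA 2.2. *The solution $d^*$ of* (1) *is a convex combination of $s^0,\dots,s^n$ with a positive weight on $s^n$. Consequently, $d^*=d_X$ for a nonincreasing function $X$ whose values are nodes, and*

$$D(\Delta)=\int_0^1(1-\xi)X(\xi)\,d\xi.$$

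*Proof.* We have $b+Bd^*=-\lambda d^*$ for some $\lambda\ge0$, so $d^*\in\mathcal K_n$. Since $s^0=0$, we can write $d^*=\sum_{j=0}^n\pi_js^j$ with $\sum_j\pi_j=1$. Then $\sum_j\pi_jg^j=-\lambda d^*$. Taking the inner product with $g^j$ gives

$$\pi_j\|g^j\|^2=\lambda\sum_{i>j}\pi_i(t_i-t_j),\qquad j<n.$$

By backward induction, each $\pi_j$ is a nonnegative multiple of $\pi_n$. The weights sum to one, so $\pi_n>0$ and all $\pi_j\ge0$. Let $X$ take the values $t_n,\dots,t_0$ on consecutive intervals of lengths $\pi_n,\dots,\pi_0$, and use the case of equality in (9). □

**2.3. Test problems.** Any nodes $0=t_0<\dots<t_n$ can be realized. The construction is the classical loaded string associated with a Jacobi matrix [4]. Choose weights $\nu_j>0$ and, for $u=(u_0,\dots,u_{n-1})$ with $u_n:=0$, let

$$m(u)=-u_0+\frac12\sum_{j<n}\frac{(u_j-u_{j+1})^2}{t_{j+1}-t_j},\qquad\|u\|^2=\sum_{j<n}\nu_ju_j^2. \tag{10}$$

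In the variables $\sqrt{\nu_j}\,u_j$, this is a problem (1) with $B$ irreducible and tridiagonal and $b$ a multiple of the first unit vector. Hence $\mathcal K_j=\{u:u_i=0\text{ for }i\ge j\}$. The Cauchy–Schwarz inequality gives

$$-m(u)\le u_0-\frac{u_0^2}{2t_j}\le\frac{t_j}2\qquad(u\in\mathcal K_j,\ j\ge1), \tag{11}$$

with equality throughout for $u_i=(t_j-t_i)_+$. This vector is therefore $s^j$, the nodes are the prescribed ones, and $p(t)_i=(t-t_i)_+$.

For $a\ge0$ and $L,\varepsilon>0$, let $\mathcal P(a,L,\varepsilon)$ be a problem (10) with $\Delta=1$, $t_n=a+L$, $h\le\varepsilon$, and $a$ among the nodes. The node $a$ has weight one, and the other weights sum to at most $\varepsilon$. Then

$$(t-a)_+\le\|p(t)\|\le(t-a)_++\sqrt\varepsilon\,(a+L). \tag{12}$$

LEMMA 2.3. *For $\mathcal P(a,L,\varepsilon)$, as $\varepsilon\to0$,*

$$T(r)\to a+\min\{r,L\}\quad(r>0),\qquad\liminf D(1)\ge\frac a2+\omega(L).$$

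*Proof.* The first statement follows from (12). For the second, let $\eta=\min\{1,1/L\}$ and $u=(1-\eta)p(a)+\eta p(a+L)$. Then $\|u\|\le1+o(1)$ by (12), and (5) gives $-m(u)=a/2+Lf(\eta)=a/2+\omega(L)$. By convexity, dividing $u$ by $\max\{1,\|u\|\}$ reduces the decrease by at most the same factor. □

## 3. A mean value inequality.

For each $\tau\in(0,1]$, the scaled step

$$d(\tau):=\tau s(\Delta/\tau)$$

is feasible for (1). The average first-order decrease of these steps bounds the optimal decrease.

THEOREM 3.1. *For every problem* (1),

$$D(\Delta)\le-\int_0^1b^Td(\tau)\,d\tau=\frac12\int_0^\infty\min\Big\{1,\frac{\Delta^2}{r^2}\Big\}T'(r)\,dr. \tag{13}$$

*Proof.* Let $X$ be as in Lemma 2.2. By (8),

$$0\preceq\tau p(X_{[0,\tau]})\preceq\int_0^\tau p(X(\xi))\,d\xi\preceq d^*.$$

Hence $\|p(X_{[0,\tau]})\|\le\Delta/\tau$, that is,

$$X_{[0,\tau]}\le T(\Delta/\tau). \tag{14}$$

It follows that

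$$D(\Delta)=\int_0^1\!\!\int_0^\tau X(\xi)\,d\xi\,d\tau\le\int_0^1\tau T(\Delta/\tau)\,d\tau.$$

This is the inequality in (13). For the equality, write $T(\Delta/\tau)=\int_0^{\Delta/\tau}T'(r)\,dr$ and exchange the integrals. □

Thus progress made by CG outside the trust region is discounted by the inverse square of the distance. By Lemma 2.3, (13) becomes an equality on every family $\mathcal P(a,L,\varepsilon)$ as $\varepsilon\to0$.

COROLLARY 3.2. *For every problem* (1),

$$D(\Delta)\le\tfrac12T(2\Delta)\le-m(s(2\Delta)). \tag{15}$$

*The radius $2\Delta$ on the right cannot be replaced by $\theta\Delta$ for any fixed $\theta<2$. Moreover, if $s$ lies on the CG path and $y$ is any vector with $m(y)\le m(s)$, then $\|s\|\le2\|y\|$.*

*Proof.* Under the probability density $2\tau$ on $(0,1)$, the variable $\Delta/\tau$ has mean $2\Delta$. Since $T$ is concave, Jensen's inequality and (13) give the first inequality. The second follows from (7).

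On $\mathcal P(0,L,\varepsilon)$, the decrease at $s(\theta)$ tends to $\frac12\min\{\theta,L\}$. If $\theta<2$, this is smaller than $\omega(L)$ for large $L$.

Finally, if $\|s\|>2\|y\|$, then $s(2\|y\|)$ strictly precedes $s$ on the path. Hence $m(s)<m(s(2\|y\|))\le m(y)$. □

*Remark.* Inequality (15) also has a direct proof. Convexity gives $m(d^*)\ge m(s^j)+(g^j)^Td^*$, that is, $-(g^j)^Td^*\ge D(\Delta)-t_j/2$ for every $j$. Since $2D(\Delta)\le t_n$, formula (6) yields $\|p(2D(\Delta))\|\le2\|d^*\|\le2\Delta$. The full strength of (13) is needed in section 5.

## 4. Scaled step.

By (7), $-m(\alpha s(r))\ge f(\alpha)T(r)$. By (15) and the concavity and monotonicity of $T$, we have $T(\theta\Delta)\ge\min\{\theta,2\}D(\Delta)$. Together these give

$$-m(\alpha s(\theta\Delta))\ge f(\alpha)\min\{\theta,2\}D(\Delta)\qquad(0\le\alpha\le1,\ \theta>0). \tag{16}$$

The following theorem is (3) with the radius renamed.

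THEOREM 4.1. *For every problem* (1) *and every $\tau\in(0,1]$,*

$$-m(\tau s(\Delta/\tau))\ge\kappa(\tau)D(\Delta).$$

*For each $\tau$, the constant $\kappa(\tau)$ is the best possible. In particular,*

$$-m\big(\tfrac12s(2\Delta)\big)\ge\tfrac34D(\Delta).$$

*Proof.* Take $\alpha=\tau$ and $\theta=1/\tau$ in (16).

On $\mathcal P(0,L,\varepsilon)$, the decrease at $d(\tau)$ tends to $f(\tau)\min\{1/\tau,L\}$, by (7) and Lemma 2.3. Any valid constant is therefore at most $f(\tau)\min\{1/\tau,L\}/\omega(L)$. This equals $2\tau(1-\tau/2)$ at $L=1$ and tends to $1-\tau/2$ as $L\to\infty$. □

One might hope to do better by choosing the point and the factor after the whole path is known. This does not improve the guarantee.

THEOREM 4.2. *For every $\kappa>3/4$, there is a problem* (1) *in which every feasible vector $\alpha p(t)$, with $\alpha\in\mathbb R$ and $t\in[0,t_n]$, satisfies $-m(\alpha p(t))<\kappa D(\Delta)$.*

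*Proof.* Consider $\mathcal P(1,L,\varepsilon)$. All coefficients of $\alpha p(t)$ in (5), except possibly one, equal $\alpha$ or zero. Since $f\le1/2$,

$$-m(\alpha p(t))\le f(\alpha)_+\,t+\varepsilon/2.$$

If $f(\alpha)>0$, then $0<\alpha<2$. In that case feasibility and (12) imply $\alpha t\le1+\alpha$, and so

$$f(\alpha)t\le(1-\alpha/2)(1+\alpha)\le9/8.$$

On the other hand, $\liminf D(1)\ge3/2-1/(2L)$ for $L\ge1$. Choose $L$ large and then $\varepsilon$ small. □

*Remark.* Suppose that a trust region method rejects $s(\Delta)$ and halves the radius. Solving the new subproblem by truncated CG guarantees one half of its optimal decrease. Halving the rejected step guarantees three quarters and needs no further product with $B$. This gives a worst-case justification for backtracking of the kind proposed in [9].

## 5. Prescribed combinations.

A *rule* is a finite nonnegative measure $\mu$ on $(0,\infty)$, independent of the problem, with $\int r\,d\mu(r)\le1$. It produces the step

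$$d_\mu:=\int s(r\Delta)\,d\mu(r),$$

which is feasible by the triangle inequality. The rule has *reach* $\theta\in[1,\infty]$ if it uses no $r>\theta$. It *guarantees* $\kappa$ if $-m(d_\mu)\ge\kappa D(\Delta)$ for every problem (1). For example, $d(\tau)$ corresponds to the mass $\tau$ at $r=1/\tau$.

Let $w(r):=\mu((r,\infty))$, so that $\int_0^\infty w=\int r\,d\mu\le1$. The coefficient of $s^{j+1}-s^j$ in $d_\mu$ is the mean of $w(\|s\|/\Delta)$ over the segment from $s^j$ to $s^{j+1}$. Thus $d_\mu$ can be accumulated during a single CG run in one additional vector.

PROPOSITION 5.1. *A rule guarantees $\kappa>0$ if and only if*

$$\int_0^Lf(w(r))\,dr\ge\kappa\,\omega(L)\qquad\text{for all }L>0. \tag{17}$$

*Proof.* After rescaling $s$, we may assume $\Delta=1$. By (7) and Fubini's theorem,

$$-m(d_\mu)\ge\int T\,d\mu-\frac12\iint T(\min\{r,r'\})\,d\mu(r)\,d\mu(r')=\int_0^\infty f(w)T'\,dr.$$

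The function $T'$ is nonnegative, nonincreasing, and eventually zero. It is therefore an integral of indicator functions of intervals $(0,L)$, namely of its superlevel sets. Hence (17) and Theorem 3.1 give

$$\int_0^\infty f(w)T'\,dr\ge\kappa\int_0^\infty\omega'T'\,dr\ge\kappa D(1).$$

Conversely, on $\mathcal P(0,L,\varepsilon)$ the first inequality of this proof is an equality up to $O(\varepsilon)$, and $T(r)\to\min\{r,L\}$ boundedly. So $-m(d_\mu)\to\int_0^Lf(w)$, and (17) follows from Lemma 2.3. □

We can now optimize over all rules.

THEOREM 5.2. *The largest fraction $\kappa_\theta$ guaranteed by a rule of reach $\theta$ is as follows.*

(i) *If $1\le\theta\le2$, then $\kappa_\theta=1-1/(2\theta)$, attained by $d(1/\theta)$.*

(ii) *If $2<\theta<\infty$, then $\kappa_\theta$ is the unique root in $(0,1)$ of*

$$G(\kappa):=\theta-\sqrt{\theta^2-4\kappa}+\sqrt\kappa\Big(\arcsin\sqrt\kappa-\arcsin\frac{2\sqrt\kappa}\theta\Big)=1. \tag{18}$$

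(iii) *If $\theta=\infty$, the same holds with $G(\kappa):=\sqrt\kappa\arcsin\sqrt\kappa$, so that $\kappa_\infty=0.8055\ldots$.*

*Proof.* (i) The fraction is attained by Theorem 4.1. Conversely, let $L\to\infty$ in (17). Since $f$ is concave and increases on $[0,1]$, we get

$$\kappa\le\int_0^\theta f(w)\,dr\le\theta f(1/\theta)=1-\frac1{2\theta}.$$

(ii) and (iii). Put $\rho(r):=\min\{\max\{r,1\},\theta/2\}$. For $0\le\kappa\le1$, define

$$w_\kappa(r):=1-\sqrt{1-\kappa/\rho(r)^2}\quad(0\le r<\theta),\qquad w_\kappa(r):=0\quad(r\ge\theta).$$

This function is nonincreasing and right-continuous, and it tends to zero. So it is the tail function of a finite measure that uses no $r>\theta$.

On $(1,\theta/2)$, an antiderivative of $w_\kappa$ is $r-\sqrt{r^2-\kappa}-\sqrt\kappa\arcsin(\sqrt\kappa/r)$. Adding the integrals over the constant pieces gives $\int_0^\infty w_\kappa=G(\kappa)$. Consequently $G$ is continuous and strictly increasing, with $G(0)=0$. Also $G(1)>1$, because $w_1=1$ on $[0,1]$ and $w_1>0$ on $(1,\theta)$. Let $\bar\kappa$ be the unique root of $G=1$.

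On $[0,\theta)$ we have $f(w_\kappa)=\kappa/(2\rho^2)\ge\kappa\omega'$, with equality for $r\le\theta/2$. Furthermore,

$$\int_0^\theta f(w_\kappa)\,dr=\kappa.$$

For finite $\theta$ this follows from $\omega(\theta/2)+1/\theta=1$, and for $\theta=\infty$ from $\omega(L)\to1$. Hence $w_\kappa$ satisfies (17), and $w_{\bar\kappa}$ defines a rule that guarantees $\bar\kappa$.

Now suppose that a rule of reach $\theta$, with tail $w$, guarantees some $\kappa\in(0,1)$. Let

$$E(L):=\int_0^L\big(f(w)-f(w_\kappa)\big)\,dr.$$

By (17), $E(L)\ge0$ for $L\le\theta/2$. Letting $L\to\infty$ in (17) also gives $E(\theta)\ge0$. On $[0,\theta)$, the concavity of $f$ implies

$$w-w_\kappa\ge\psi\,\big(f(w)-f(w_\kappa)\big),\qquad\psi:=\frac1{1-w_\kappa}.$$

The function $\psi$ is positive, Lipschitz continuous, nonincreasing, and constant for $r\ge\theta/2$. Integration by parts gives

$$1-G(\kappa)\ge\int_0^\theta(w-w_\kappa)\,dr\ge\psi(\theta-)E(\theta)-\int_0^{\theta/2}E\psi'\,dr\ge0.$$

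Thus $\kappa\le\bar\kappa$. □

Most of the gain requires only a moderate reach: $\kappa_1=0.5$, $\kappa_2=0.75$, $\kappa_3\approx0.794$, and $\kappa_4\approx0.801$.

## 6. Problem-dependent combinations.

The barrier $\kappa_\infty$ disappears when the combination may depend on the problem. We first restrict how far CG is run.

THEOREM 6.1. *Let $\theta\ge1$, and suppose that $j$ is the first index with $\|s^j\|\ge\theta\Delta$. Then some convex combination $d$ of $s^0,\dots,s^j$ satisfies*

$$\|d\|\le\Delta,\qquad-m(d)\ge\Big(1-\frac1{2\theta}\Big)D(\Delta).$$

*For every fixed $k\ge0$, the constant cannot be increased even if $d$ may be any feasible vector in $\mathcal K_{j+k}$.*

*Proof.* Put $\tau=1/\theta$ and take $X$ from Lemma 2.2. Let $Y$ equal the constant $X_{[0,\tau]}$ on $[0,\tau]$ and equal $X$ elsewhere. Then $Y$ is nonincreasing, and $0\preceq d_Y\preceq d^*$ by (8). So $d_Y$ is feasible. By (14), $Y\le T(\theta\Delta)\le t_j$, so $d_Y$ is a convex combination of $s^0,\dots,s^j$. Finally, (9) gives

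$$D(\Delta)+m(d_Y)\le\int_0^\tau(1-\xi)(X-Y)\,d\xi=\int_0^\tau\Big(\frac\tau2-\xi\Big)X\,d\xi\le\frac\tau2\int_0^\tau(1-\xi)X\,d\xi\le\frac\tau2D(\Delta).$$

For sharpness, take $\mathcal P(0,L,\varepsilon)$ with $L>\theta$ and $\varepsilon$ small. By (12), $t_{j-1}<\theta$, and so $t_{j+k}\le\theta':=\theta+(k+1)\varepsilon$. A feasible $u\in\mathcal K_{j+k}$ has $u_0\le1$. Hence (11) gives $-m(u)\le1-1/(2\theta')$. Let $\varepsilon\to0$ and then $L\to\infty$, and use Lemma 2.3. □

*Remarks.* First, Theorem 6.1 gives a stopping test for the generalized Lanczos method [6]. For $0<\eta\le1/2$, its relative error in the decrease is at most $\eta$ once the unconstrained CG iterate has norm at least $\Delta/(2\eta)$. Second, for $\theta\le2$, solving the Krylov subproblem exactly has the same worst case as simply scaling back $s(\theta\Delta)$. Third, the case $\theta=1$ shows that no fixed number of Lanczos iterations beyond the boundary can improve the constant in (2).

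We next restrict the number of points used. The cosine spacing below recalls Sas's construction of large inscribed polygons [11].

THEOREM 6.2. *Let $k\ge1$. For every problem* (1), *some nonnegative combination $d$ of $k$ points of the CG path satisfies*

$$\|d\|\le\Delta,\qquad-m(d)\ge\cos^2\Big(\frac\pi{4k+2}\Big)D(\Delta).$$

*The order $k^{-2}$ of the loss is optimal: there is a problem in which every feasible linear combination $d$ of $k$ points of the path satisfies*

$$-m(d)\le\Big(1-\frac1{8(4k+3)^2}\Big)D(\Delta).$$

*Proof.* Let $\beta=\pi/(4k+2)$ and $\xi_i=1-\cos2i\beta$ for $0\le i\le k$. Take $X$ from Lemma 2.2. Let $Y$ equal the mean of $X$ on each interval $[\xi_{i-1},\xi_i)$, and let $Y=0$ on $[\xi_k,1]$. Then $Y$ is nonincreasing, and $d_Y$ is a nonnegative combination of $k$ points of the path. It is feasible by (8).

Let $\hat f$ be the piecewise linear interpolant of $f$ at $\xi_0,\dots,\xi_k$, continued as a constant on $[\xi_k,1]$. By (9) and Lemma 2.2,

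$$-m(d_Y)\ge\int_0^1\hat f'X\,d\xi,\qquad D(\Delta)=\int_0^1f'X\,d\xi.$$

The function $X$ is a nonnegative combination of indicator functions of intervals starting at zero, and $\hat f(0)=f(0)=0$. It therefore suffices to show that $\hat f\ge f\cos^2\beta$ on $[0,1]$.

Write $y=1-\xi$, so that $2f(\xi)=1-y^2$. On $[\xi_{i-1},\xi_i]$, with $\phi=(2i-1)\beta$, we have

$$\begin{aligned}2\hat f(\xi)&=1-\big(\cos(\phi-\beta)+\cos(\phi+\beta)\big)y+\cos(\phi-\beta)\cos(\phi+\beta)\\&=(1-y^2)\cos^2\beta+(y\cos\beta-\cos\phi)^2.\end{aligned}$$

On $[\xi_k,1]$ we have $2\hat f=\sin^22k\beta=\cos^2\beta$. This proves the first statement.

For the second, use (10) with $n=4k+2$, $t_j=j$, and

$$\gamma_j=\frac{n-j}{n+1},\qquad v_j=\sum_{i=j}^{n-1}\gamma_i,\qquad\nu_j=\frac1{(n+1)v_j}.$$

Then $v=\sum_j\gamma_j(s^{j+1}-s^j)$, and $\partial m(v)/\partial u_j=-1/(n+1)=-\nu_jv_j$ for all $j$. So $v$ solves the subproblem with $\Delta=\|v\|$, and $D(\Delta)\le n/2$ by (5).

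Let $d=\sum_j(\gamma_j+e_j)(s^{j+1}-s^j)$ be feasible. The optimality of $v$ gives

$$m(d)-m(v)\ge\tfrac12(d-v)^TB(d-v)=\tfrac12\sum_je_j^2.$$

The coefficient sequence of a single point of the path changes value at most twice. If $d$ combines $k$ points, at least $n-1-2k=n/2$ pairs of its consecutive coefficients are therefore equal. For each such pair, $e_{j+1}-e_j=1/(n+1)$, and hence $e_j^2+e_{j+1}^2\ge1/(2(n+1)^2)$. Each index belongs to at most two pairs. Thus

$$m(d)-m(v)\ge\frac n{16(n+1)^2}\ge\frac{D(\Delta)}{8(n+1)^2}.\qquad\square$$

For $k=1,2,3$, the guaranteed fractions are $0.75$, $0.904\ldots$, and $0.950\ldots$. The points in this proof are chosen with knowledge of $d^*$, so the theorem describes the path and does not by itself give a solver.

## 7. Algorithm for simple bounds.

We return to the subproblem of [10], which has the form

$$\min\ m(s)\qquad\text{s.t.}\quad\|s\|\le\Delta,\quad z_i+s_i\ge0\ \ (i\in\mathcal I), \tag{19}$$

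with all $z_i>0$. In this section there is no preconditioning, as in the convergence analysis of [10]. Let $D_z(\Delta)\le D(\Delta)$ be the optimal decrease in (19). The case $\theta=1$ below gives the exact worst case of [10, Algorithm 4.1] in terms of its scaling factor.

PROPOSITION 7.1. *Let $1\le\theta\le2$ and $d=s(\theta\Delta)/\theta$. Let $\tau\in(0,1]$ be the largest factor for which $\tau d$ satisfies the bounds. Then*

$$-m(\tau d)\ge\tau\Big(1-\frac\tau{2\theta}\Big)D_z(\Delta).$$

*For each $\theta$ and $\tau$, the constant is the best possible over problems* (19).

*Proof.* The inequality follows from (16) with $\alpha=\tau/\theta$.

For sharpness, take $\mathcal P(0,L,\varepsilon)$ in Euclidean variables, with $L>\theta$ and $\varepsilon$ small. Then $0\ne d\in\mathcal K_{n-1}$, while $d^*\notin\mathcal K_{n-1}$ by Lemma 2.2. So there is a unit vector $e$ with $e^Td>0=e^Td^*$. Add the constraint $e^Ts\le\tau e^Td$, which becomes a simple bound after an orthogonal change of variables. It scales $d$ by exactly $\tau$ and leaves $d^*$ feasible, so $D_z(1)=D(1)$. As $\varepsilon\to0$, we have $-m(\tau d)\to\theta f(\tau/\theta)$ and $\liminf D(1)\ge\omega(L)$. Now let $L\to\infty$. □

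This suggests the following subproblem solver.

ALGORITHM 7.2 (truncated CG method with doubled radius).

(S.0) Start CG for $m$ at the origin.

(S.1) Follow the CG path until it ends or reaches norm $\Delta$. Save $u:=s(\Delta)$.

(S.2) Continue the same run until it ends or reaches norm $2\Delta$. Set $v:=s(2\Delta)$.

(S.3) Compute the largest $\alpha_u,\alpha_v\in[0,1]$ for which $\alpha_uu$ and $\alpha_vv$ are feasible for (19).

(S.4) Return whichever of these two vectors has the smaller model value.

COROLLARY 7.3. *Suppose that $z_i\ge\delta>0$ for all $i\in\mathcal I$, and let $\eta=\min\{1,\delta/\Delta\}$. The output $d$ of Algorithm* 7.2 *satisfies*

$$-m(d)\ge\eta\Big(1-\frac\eta4\Big)D(\Delta).$$

*Its decrease is at least that of* [10, Algorithm 4.1], *and the two outputs coincide if $\|B^{-1}b\|\le\Delta$.*

*Proof.* The ball of radius $\eta\Delta$ is feasible, so $\alpha_v\ge\eta/2$. Apply (16) with $\theta=2$, using that $f$ increases on $[0,1]$. The vector $\alpha_uu$ is the output of [10, Algorithm 4.1], and $u=v$ if $\|B^{-1}b\|\le\Delta$. □

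*Remarks.* In practice, a residual test may stop CG at an iterate $s^j$ with $\|s^j\|\le2\Delta$. Convexity gives $t_j/2=-m(s^j)\ge D(\Delta)-\Delta\|g^j\|$. With $v=s^j$, the displayed bound of Corollary 7.3 then holds with $D(\Delta)-\Delta\|g^j\|$ in place of $D(\Delta)$.

The number of additional iterations in (S.2) is not bounded by a constant. By Theorem 6.1, the same is true of any method that takes its step from the current Krylov subspace and guarantees more than one half for (1).

## 8. Conclusions.

For strictly convex models, shortening a truncated CG step can improve its worst-case quality relative to the optimal step for the reduced radius. The factor one half is the best choice and gives three quarters of the optimal decrease. The convexity of the CG path in gradient coordinates explains this effect. It also yields the optimal prescribed combinations and a sharp stopping test for the Lanczos method. These are worst-case statements about one subproblem in exact arithmetic. We have not tested numerically whether the additional CG iterations pay off within a complete trust region method.
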